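\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sgn}{sgn}

\title{Correlated Noise Is Worth a Fourth Power in Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When users correlate the noise that they add locally, an untrusted server can estimate a sum as accurately as a trusted one. For this problem, $n$ users with correlated noise can do the work of about $n^2$ users with independent noise. We determine how large the advantage can be over all statistical tasks.

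The answer is a fourth power. Every one-message $\eps$-DP protocol with $n$ users and arbitrary correlated randomness, private against all other users, can be simulated by a noninteractive local protocol with $O(\eps^2n^4\log|\X|)$ users, where $\X$ is the data domain. Conversely, we construct additive correlated noise with pure $\eps$-DP that solves a task on a domain of polynomial size for which local protocols need $\Omega(\eps^2n^4/\log(\eps n))$ users. Such a task exists for every fixed number of rounds of interaction, and the exponent remains four for $o(\log(\eps n))$ rounds.
\end{abstract}

\section{Introduction}

Let $n$ users hold independent samples $x_1,\dots,x_n$ from an unknown distribution $P$ on a finite set $\X$. A server collects one message from each of them in order to estimate a parameter of $P$, test a hypothesis, or fit a model.

Under \emph{central} differential privacy (DP) \cite{dmns}, the server may see the samples, and only its output is protected. Under \emph{local} DP \cite{klnrs}, the messages themselves are protected. Local protocols traditionally use independent noise, and they need many more users than central ones.

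Pathegama, Avasarala, Cadambe and Ziani \cite{pacz} showed that, for sums, this loss is due entirely to independence. Their users send $x_i+Z_i$ for a correlated vector $(Z_1,\dots,Z_n)$ prepared in advance, and the error approaches the central optimum under pure DP. Each user stays protected even if the server learns the data and noise of everyone else \cite[Eq.~(3)]{pacz}. We take this guarantee as the definition of the model, and allow arbitrary messages.

\begin{definition}\label{def:corr}
A \emph{correlated protocol} has jointly distributed random variables $R_0,\dots,R_n$ that are independent of the data. User $i$ sends $M_i=F_i(x_i,R_i)$, and the server outputs a function of $(R_0,M_1,\dots,M_n)$. Write $R_{\sim i}=(R_j)_{j\ne i}$. The protocol is \emph{$\eps$-DP} if, for all $i\ge1$, all $x,\tilde x\in\X$ and all measurable $A$,
\begin{multline}\label{eq:dp}
\Pr\big[(R_{\sim i},F_i(x,R_i))\in A\big]\\
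\le e^{\eps}\Pr\big[(R_{\sim i},F_i(\tilde x,R_i))\in A\big].
\end{multline}
\end{definition}

Measured in users, the gain for sums is quadratic. The noise in a private average has size $1/(\eps n)$ with $n$ correlated users, and $1/(\eps\sqrt N)$ with $N$ independent users. For other tasks, however, the gap between local and central DP is exponential \cite{klnrs}, and the result for sums does not say how much of that gap is due to independence. This leads to the question of this paper.

\emph{Over all statistical tasks, how many users with independent noise can be replaced by $n$ users with correlated noise?}

We show that the answer is $\eps^2n^4$, up to logarithmic factors. No choice of correlation gains more, so the exponential gaps survive. Our main contribution is that this limit is attained, by additive noise and under pure DP. The lower bound holds even when the independent users may interact for any fixed number of rounds. With unlimited interaction we prove a lower bound of order $\min\{n^3,\eps^2n^4\}\log|\X|$, which is optimal up to a constant when $\eps\le n^{-1/2}$.

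The extra power comes from dependence \emph{within the aggregate noise}. One part of the noise selects the statistic that another part measures, and the selection varies so slowly that no user's datum affects it noticeably. A local protocol that tries to produce the same kind of output has to build the parts one after another, and needs a round for each.

\subsection{Related work}

Correlated Gaussian noise for means and gradients is studied in \cite{allouah,vithana}, and \cite{pacz} treats pure DP and general losses. Definition~\ref{def:corr} is a DP analogue of fully robust noninteractive secure computation \cite{nimpc}. Like \cite{pacz}, we regard the correlated randomness as given.

The closest results concern the pan-private and shuffle models. Cheu and Ullman \cite{cu} separated these models exponentially from central DP for particular problems, including selection and agnostic learning of parities. For their problems the advantage over local DP is quadratic up to logarithms, and for uniformity testing it is smaller \cite{ajm}. Balcer and Cheu \cite{bc} gave an advantage under approximate DP that grows with the domain. We know of no earlier advantage of order $n^{2+\Omega(1)}$ for correlated protocols on domains of polynomial size.

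The simulation is the easier half of our result. It combines a hybrid argument in the manner of \cite{cu} with the projection mechanism \cite{ntz}, whose local version appears in \cite{bbns}. Our noise uses a discrete form of random Fourier features \cite{rr}. Its analysis eliminates one round at a time, as in pointer chasing \cite{nw}. Hiding one query behind the answer to another also underlies the masked parity problem of \cite{klnrs}. That problem is exponentially hard without interaction, so by our simulation it is hard for correlated protocols too.

\section{Preliminaries}

\subsection{Notation}

Throughout, $0<\eps\le1$ and $[k]=\{1,\dots,k\}$. We write $\TV$ for total variation distance, and $h(P)=\sum_xP(x)h(x)$ for a function $h$ and a signed measure $P$. For functions on a finite set, $\langle f,g\rangle$ and $\|f\|$ are the inner product and norm under the \emph{uniform probability measure}. We use the inequalities of Hoeffding, McDiarmid and Efron--Stein in their standard forms \cite{blm}.

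\subsection{Differential privacy}

In an \emph{$r$-round local protocol}, the users have independent private coins, and everyone sees a string of public coins. In each round all users speak simultaneously. A message belongs to a countable alphabet and may depend on the sender's datum and coins, the public coins, and all earlier rounds. The protocol is $\eps$-DP if, for every value of the public coins, changing one datum changes the probability of each transcript by a factor of at most $e^\eps$. Thus a user may speak in every round, as in the fully interactive model of \cite{jmnr}. The case $r=1$ is called \emph{noninteractive}.

Our correlated protocols use the following finite-group version of the construction in \cite{pacz}, combined with subsampling. We call such protocols \emph{additive}.

\begin{lemma}[Splitting the noise]\label{lem:split}
Let $\Gamma$ be a finite abelian group, let $c:\X\to\Gamma$, and let $\mu$ be a positive probability mass function on $\Gamma$ with
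\begin{equation}\label{eq:smooth}
|\ln\mu(z+c(x))-\ln\mu(z)|\le\lambda\le1
\end{equation}
for all $z,x$. Draw $Z\sim\mu$, and draw $Z_1,\dots,Z_n$ uniformly subject to $\sum_iZ_i=Z$. Let user $i$ send $B_ic(x_i)+Z_i$, where $B_i$ is a private Bernoulli$(\rho)$ coin. This protocol is $3\rho\lambda$-DP, and the messages add up to
\begin{equation}\label{eq:Y}
Y=Z+\sum_{i=1}^nB_i\,c(x_i).
\end{equation}
\end{lemma}

A user with $B_i=1$ is called a \emph{participant}. The next lemma says that a local protocol learns little about any small part of a distribution. It is a $\chi^2$ counterpart of the testing bound in \cite{jmnr}.

\begin{lemma}[Flat posteriors]\label{lem:flat}
Let $\theta$ be uniform on a finite set. Given $\theta$, let $N$ users hold independent data with laws $P_{i,\theta}$, where $\TV(P_{i,\theta},P_{i,\theta'})\le\Delta$ for all $i,\theta,\theta'$. Run an $\eps$-DP local protocol with any number of rounds, and let $\omega$ be the density of $\theta$ given the transcript, relative to the uniform law. Then
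\[
\E\|\omega\|^2\le\exp(4N\eps^2\Delta^2).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Statistical tasks}

A \emph{task} consists of a family $\mathcal P$ of distributions on $\X$ and a set of valid outputs for each $P\in\mathcal P$. A protocol \emph{solves} the task with probability $p$ if, for every $P\in\mathcal P$, its output on i.i.d.\ data from $P$ is valid with probability at least $p$. Privacy is required for all inputs.

\begin{remark}\label{rm:prior}
We obtain hard tasks from a random $P$. Suppose that, on average over $P$, a correlated protocol fails with probability at most $1/200$, and that each local protocol in some class succeeds with probability at most $1/50$. Let $\mathcal P$ consist of those $P$ on which the correlated protocol succeeds with probability at least $0.99$. Markov's inequality gives $\Pr[P\in\mathcal P]\ge1/2$. Hence no protocol in the class solves this task with probability $0.1$.
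\end{remark}

\section{The main result}

The theorem consists of a simulation that applies to every correlated protocol and a matching achievability statement. We write $\Pi(P)$ for the law of the output of a protocol $\Pi$ on i.i.d.\ data from $P$.

\begin{theorem}\label{thm:main}
Let $\Pi$ be an $\eps$-DP correlated protocol with $n$ users, and let $0<\eta<1$. There is a noninteractive $\eps$-DP local protocol $\Pi'$, in which each of
\begin{equation}\label{eq:upper}
N=\left\lceil 288\,\eta^{-4}\,\eps^2n^4\ln(2|\X|)\right\rceil
\end{equation}
users sends one bit, such that $\TV(\Pi'(P),\Pi(P))\le\eta$ for every $P$.

Moreover, there is an absolute constant $C$ such that the following holds whenever $r\ge1$ and $\eps n\ge C^r$. Some task with $\ln|\X|\le C^r\ln(\eps n)$ is solved with probability $0.99$ by an additive $\eps$-DP protocol with $n$ users, but is not solved with probability $0.1$ by any $r$-round $\eps$-DP local protocol with
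\begin{equation}\label{eq:lower}
N\le\frac{\eps^2n^4}{C^r\ln(\eps n)}
\end{equation}
users.
\end{theorem}

For fixed $r$ and $\eta$, the bounds \eqref{eq:upper} and \eqref{eq:lower} differ by a factor $O(\log^2(\eps n))$, and the additive protocol runs in time polynomial in $n$. For $r=o(\log(\eps n))$, they differ by a factor $(\eps n)^{o(1)}$.

\begin{proof}[Proof of the simulation]
Let $K_i(x)$ be the law of $(R_{\sim i},F_i(x,R_i))$, and put $K_i(P)=\sum_xP(x)K_i(x)$. Fix $x_*\in\X$. By \eqref{eq:dp}, $K_i(x)$ has a density $\ell_i(\cdot,x)$ with respect to $K_i(x_*)$, with values in $[e^{-\eps},e^\eps]$. Define a random function $h:\X\to[-1,1]$ by drawing $i\in[n]$ uniformly, drawing $s\sim K_i(x_*)$, and setting
\[
h(x)=\frac{\ell_i(s,x)-1}{2\eps}.
\]
Let $\|v\|_*=(\E\,h(v)^2)^{1/2}$. This seminorm depends only on $\Pi$.

Change the law of the data from $P$ to $Q$, one user at a time. At step $i$, the output is a function of $(R_{\sim i},M_i)$ and of the other users' data, which are independent of this pair. Therefore
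\begin{align}
\TV(\Pi(P),\Pi(Q))&\le\sum_{i=1}^n\TV(K_i(P),K_i(Q))\nonumber\\
&=\eps n\,\E|h(P-Q)|\nonumber\\
&\le\eps n\,\|P-Q\|_*.\label{eq:hybrid}
\end{align}

In $\Pi'$, the public coins are independent copies $h_1,\dots,h_N$ of $h$. User $t$ sends a random sign $S_t$ with mean $\alpha h_t(x_t)$, where $\alpha=\tanh(\eps/2)\ge\eps/3$. This is $\eps$-DP because $(1+\alpha)/(1-\alpha)=e^\eps$. The server finds a distribution $Q$ on $\X$ that minimizes
\[
J(Q)=\|Q\|_*^2-\frac{2}{\alpha N}\sum_{t=1}^NS_t\,h_t(Q),
\]
and then runs $\Pi$ by itself on $n$ samples from $Q$.

Define
\[
u(x)=\frac1{\alpha N}\sum_{t=1}^NS_t\,h_t(x)-\E[h(x)h(P)].
\]
Then $J(Q)=\|Q-P\|_*^2-\|P\|_*^2-2u(Q)$. Since $J(Q)\le J(P)$,
\[
\|Q-P\|_*^2\le2u(Q-P)\le4\max_x|u(x)|.
\]
Each $u(x)$ is an average of $N$ independent centered variables, each confined to an interval of length $2/\alpha$. Hence
\[
\E\max_x|u(x)|\le\sqrt{\frac{2\ln(2|\X|)}{\alpha^2N}}\le\frac{\eta^2}{4\eps^2n^2}.
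\]
Thus $\E\|Q-P\|_*\le\eta/(\eps n)$, and the claim follows from \eqref{eq:hybrid} and the convexity of $\TV$.
\end{proof}

\begin{proof}[Proof (sketch) of achievability]
The domain has $r+1$ levels. On each level, $P$ is uniform on $m\approx(\eps n)^2$ random points, called atoms. Every group element $y$ names a balanced function $f_y:\X\to\{\pm1\}$. The task is to find $y$ such that, on every level, the sum of $f_y$ over the atoms is well above its typical size $\sqrt m$.

The noise is designed so that each sampled atom gives $f_Y$ a constant bias at that atom. About $\eps n$ atoms are sampled, which is enough. A local protocol with fewer than about $m^2/\eps^2\approx\eps^2n^4$ users cannot locate any atom, by Lemma~\ref{lem:flat}.

On level $j$, the function $f_y$ depends on the lower levels of $y$, and distant values of these give nearly orthogonal functions. We show that the messages of the level-$j$ users are therefore useful only near a short list of such values. This list does not depend on what the other users say in the same round. Moving away from a list member by a short distance does not help on the lower levels, since that would require locating an atom. So the lower levels must have been solved one round earlier, and induction on $j$ finishes the argument. Appendix~\ref{app:ach} contains the full proof.
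\end{proof}

The simulation transfers every superpolynomial lower bound for noninteractive local protocols on domains of at most exponential size. For example, Daniely and Feldman \cite{df} proved that such protocols need $2^{\Omega(d)}$ users to PAC learn halfspaces over $\{0,1\}^d$ with error below $1/2$ and probability $3/4$. Taking $\eta=0.1$ gives the following.

\begin{corollary}
An $\eps$-DP correlated protocol that PAC learns halfspaces over $\{0,1\}^d$ with error $1/4$ and probability $0.9$ needs $2^{\Omega(d)}$ users.
\end{corollary}

In the central model $O(d^2/\eps)$ users suffice, by the generic learner of \cite{klnrs}. Our second theorem removes the restriction on rounds. It also shows that the factor $\ln|\X|$ in \eqref{eq:upper} is needed under pure DP.

\begin{theorem}\label{thm:full}
There is an absolute constant $C$ such that the following holds whenever $\eps n\ge C$ and $D\ge8\log_2(\eps n)$ is an integer. Some task with $\log_2|\X|\le2D$ is solved with probability $0.99$ by an additive $\eps$-DP protocol with $n$ users, but is not solved with probability $0.1$ by any $\eps$-DP local protocol with
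\[
N\le C^{-1}D\,\min\{n^3,\eps^2n^4\}
\]
users, whatever its number of rounds.
\end{theorem}

The proof is in Appendix~\ref{app:full}. When $\eps\le n^{-1/2}$, this matches \eqref{eq:upper} up to a constant factor for fixed $\eta$.

\section{Conclusion}

Correlating the noise can reduce the number of users to about its fourth root, and no further. The quadratic gain for sums therefore understates what correlation can do. At the same time, independence accounts for only a polynomial part of the gap between one-message local DP and central DP.

Two questions remain open. For unlimited interaction and constant $\eps$, our results place the exponent between three and four. Also, our hard tasks are search problems with many valid outputs, built for the purpose. We do not determine the exponent for hypothesis testing or for estimating a single parameter.

\begin{thebibliography}{99}
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
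\bibitem{klnrs} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol.~40, no.~3, 2011.
\bibitem{pacz} M.~Pathegama, S.~Avasarala, V.~R. Cadambe, and J.~Ziani, ``Local differential privacy with correlated noise achieves central-DP optimal cost,'' arXiv:2605.30476, 2026.
\bibitem{allouah} Y.~Allouah, A.~Koloskova, A.~El~Firdoussi, M.~Jaggi, and R.~Guerraoui, ``The privacy power of correlated noise in decentralized learning,'' in \emph{ICML}, 2024.
\bibitem{vithana} S.~Vithana, V.~R. Cadambe, F.~P. Calmon, and H.~Jeong, ``Correlated privacy mechanisms for differentially private distributed mean estimation,'' arXiv:2407.03289, 2024.
\bibitem{nimpc} A.~Beimel, A.~Gabizon, Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, and A.~Paskin-Cherniavsky, ``Non-interactive secure multiparty computation,'' in \emph{CRYPTO}, 2014.
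\bibitem{cu} A.~Cheu and J.~Ullman, ``The limits of pan privacy and shuffle privacy for learning and estimation,'' in \emph{STOC}, 2021.
\bibitem{ajm} K.~Amin, M.~Joseph, and J.~Mao, ``Pan-private uniformity testing,'' in \emph{COLT}, 2020.
\bibitem{bc} V.~Balcer and A.~Cheu, ``Separating local \& shuffled differential privacy via histograms,'' in \emph{ITC}, 2020.
\bibitem{ntz} A.~Nikolov, K.~Talwar, and L.~Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{STOC}, 2013.
\bibitem{bbns} J.~B{\l}asiok, M.~Bun, A.~Nikolov, and T.~Steinke, ``Towards instance-optimal private query release,'' in \emph{SODA}, 2019.
\bibitem{rr} A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in \emph{NIPS}, 2007.
\bibitem{nw} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, no.~1, 1993.
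\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{jmnr} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth, ``The role of interactivity in local differential privacy,'' in \emph{FOCS}, 2019.
\bibitem{df} A.~Daniely and V.~Feldman, ``Locally private learning without interaction requires separation,'' in \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendices

\section{Proofs of Lemmas~\ref{lem:split} and~\ref{lem:flat}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The vector $Z_{\sim i}$ is uniform and independent of $Z$. Given the other users' randomness, the message of user $i$ is therefore a known translate of $Z+B_ic(x)$. The latter takes the value $z$ with probability
\[
(1-\rho)\mu(z)+\rho\,\mu(z-c(x)).
\]
By \eqref{eq:smooth}, the ratio of this quantity to $\mu(z)$ is at least $1-\rho+\rho e^{-\lambda}\ge e^{-\rho\lambda}$ and at most $1+\rho(e^\lambda-1)\le e^{2\rho\lambda}$. These bounds hold for every $x$, which gives \eqref{eq:dp} with parameter $3\rho\lambda$.
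\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Fix the public coins. Let $p_i(\tau|x)$ be the probability that user $i$, holding $x$ and shown the earlier rounds of $\tau$ at each step, sends the messages assigned to it by $\tau$. Since the private coins are independent,
\begin{equation}\label{eq:rect}
\Pr[\tau\mid x_1,\dots,x_N]=\prod_{i=1}^Np_i(\tau|x_i).
\end{equation}
Discard the transcripts that never occur. For the others, privacy gives $0<p_i(\tau|x)\le e^\eps p_i(\tau|\tilde x)$.

Let $p_\theta$ be the law of the transcript given $\theta$. Fix $\theta,\theta'$ and define $b_i(\tau)$ by
\[
1+b_i(\tau)=\frac{\sum_xP_{i,\theta}(x)\,p_i(\tau|x)}{\sum_xP_{i,\theta'}(x)\,p_i(\tau|x)}.
\]
Then $|b_i|\le(e^\eps-1)\Delta\le2\eps\Delta$. For $I\subseteq[N]$, the function $p_{\theta'}\prod_{i\in I}(1+b_i)$ is the law of the transcript when the users in $I$ follow $\theta$ and the others follow $\theta'$. So $\prod_{i\in I}(1+b_i)$ has mean one under $p_{\theta'}$. By inclusion and exclusion, $\prod_{i\in I}b_i$ has mean zero whenever $I\ne\emptyset$. Using $0\le(1+b_i)^2\le1+4\eps^2\Delta^2+2b_i$ and expanding the product, we get
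\[
\sum_\tau\frac{p_\theta(\tau)^2}{p_{\theta'}(\tau)}
=\E_{p_{\theta'}}\prod_i(1+b_i)^2\le(1+4\eps^2\Delta^2)^N.
\]
Finally, by convexity of $t\mapsto1/t$,
\[
\E\|\omega\|^2=\sum_\tau\frac{\E_\theta\,p_\theta(\tau)^2}{\E_{\theta'}\,p_{\theta'}(\tau)}
\le\E_{\theta,\theta'}\sum_\tau\frac{p_\theta(\tau)^2}{p_{\theta'}(\tau)}.\qedhere
\]
\end{proof}

\section{Proof of achievability of Theorem~\ref{thm:main}}\label{app:ach}

We construct a random $P$ and an additive protocol that satisfy the hypotheses of Remark~\ref{rm:prior} for $r$-round local protocols obeying \eqref{eq:lower}.

\subsection{The task}

For $0\le j\le r$, put
\begin{gather*}
\nu=\Big\lfloor\frac{\eps n}{3(r+1)}\Big\rfloor,\qquad
k_j=\nu^{10\cdot4^{r-j}},\qquad L_j=2\nu k_j,\\
H=k_0^4,\qquad m=\Big\lfloor\frac{\nu^2}{400\ln k_0}\Big\rfloor .
\end{gather*}
Thus $k_{j-1}=k_j^4$ and $k_r=\nu^{10}$. Since $\eps n\ge C^r$, a large enough $C$ makes $\nu/(r+1)$ exceed any prescribed constant and ensures $100\nu\le m\le\nu^2$. We also have $m^2\ln\nu=\Omega(\nu^4/(16^r\ln\nu))$, so for large $C$ condition \eqref{eq:lower} implies
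\begin{equation}\label{eq:chi}
\exp(4N\eps^2/m^2)\le\nu.
\end{equation}

Level $j$ has $k_j$ \emph{registers}, each holding an element of $G_j=\Z_H\times\Z_{L_j}$. Let $\Gamma=\prod_jG_j^{k_j}$, and write $y_e$ for the content of register $e$ in $y\in\Gamma$. Let $\X_j$ be the set of pairs $(e,b)$, where $e$ is a register of level $j$ and $b\in G_j$, and let $\X=\bigcup_j\X_j$. Then $|\X|\le k_0^8$, which gives the stated bound on $\ln|\X|$. The encoding $c(e,b)\in\Gamma$ has $b$ in register $e$ and zero elsewhere.

Fix a table $\sigma:\Z_H\times\X\to\{0,1\}$, to be chosen below. For $y\in\Gamma$, define the \emph{phase} of $(\xi,t)\in G_j$ by
\[
\varphi_{j,y}(\xi,t)=t+\sum_{e\text{ of level}<j}\sigma(\xi,e,y_e)\pmod{L_j}.
\]
A uniform element of $G_j$ has a uniform phase. Changing one register of $y$ moves each phase by at most one.

On $\Z_{L_j}$, let $w_j(t)=\sin(2\pi(t+\tfrac12)/L_j)$. This function has mean zero, mean square $1/2$, and Lipschitz constant $2\pi/L_j$. Its sign is $+1$ on one half of the cycle and $-1$ on the other. For $(e,b)\in\X_j$, define
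\[
f_y(e,b)=\sgn w_j\big(\varphi_{j,y}(y_e-b)\big).
\]
For each $e$, this has mean zero over $b$.

On each level $j$, draw \emph{atoms} $a_{j,1},\dots,a_{j,m}$ independently and uniformly from $\X_j$. A sample from $P$ is $a_{j,l}$ for a uniformly random \emph{label} $(j,l)$. We say that $y$ \emph{passes level $j$} if
\[
\sum_{l=1}^mf_y(a_{j,l})\ge\nu/20.
\]
An output $y\in\Gamma$ is valid if it passes every level. This condition depends on the atoms only through $P$.

By Hoeffding's inequality, a sum of $m$ independent signs deviates from its mean by $\nu/20$ or more in a given direction with probability at most
\begin{equation}\label{eq:hoeff}
\exp\big(-\nu^2/(800m)\big)\le k_0^{-1/2}.
\end{equation}

Call $y$ and $y'$ \emph{$j$-close} if they differ in at most $k_j^3$ registers of level less than $j$, and \emph{$j$-far} otherwise.

\begin{lemma}\label{lem:table}
There is a table $\sigma$ such that the following hold for all $1\le j\le r$ and all $y,y'\in\Gamma$.
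\begin{itemize}
\item[(a)] If $y,y'$ are $j$-close and $i<j$, then $f_y$ and $f_{y'}$ disagree on at most a fraction $2/k_j$ of $\X_i$.
\item[(b)] If $y,y'$ are $j$-far, then the restrictions to $\X_j$ satisfy $|\langle f_y,f_{y'}\rangle|\le1/k_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds for every table. At most a fraction $k_j^3/k_i\le1/k_j$ of the registers $e$ of level $i$ have $y_e\ne y'_e$. For any other register, fix the first coordinate of $b$. The two phases then differ by a fixed integer of absolute value at most $k_j^3$. So the signs disagree for at most a fraction $2k_j^3/L_i\le1/k_j$ of the values of the second coordinate.

For (b), fill the table with independent fair bits. Fix a $j$-far pair and a register $e$ of level $j$, and write $y'_e-y_e=(\xi_0,t_0)$. If $y_e-b=(\xi,t)$, the phases that define $f_{y'}(e,b)$ and $f_y(e,b)$ differ by
\[
\delta(\xi)=t_0+\sum_{e'}\big[\sigma(\xi+\xi_0,e',y'_{e'})-\sigma(\xi,e',y_{e'})\big],
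\]
where $e'$ runs over the registers of level less than $j$. Averaging first over $t$, we obtain
\begin{equation}\label{eq:corr}
\E_b\,f_y(e,b)f_{y'}(e,b)=\frac1H\sum_{\xi}\kappa(\delta(\xi)),
\end{equation}
where $\kappa$ is the autocorrelation of $\sgn w_j$. Since $\sgn w_j$ has mean zero and norm one, $\kappa$ is a convex combination of the nontrivial characters of $\Z_{L_j}$.

The summands of $\delta(\xi)$ are independent. More than $k_j^3$ of them have $y_{e'}\ne y'_{e'}$, and each of these is a difference of two independent fair bits. The character of frequency $s\ne0$ has mean $\cos^2(\pi s/L_j)\le e^{-\pi^2/L_j^2}$ on such a difference. Hence the expectation of \eqref{eq:corr} over the table has absolute value at most
\[
\exp(-\pi^2k_j^3/L_j^2)\le\exp(-k_j/\nu^2)\le1/(2k_j).
\]

The rows $\sigma(\xi,\cdot,\cdot)$ are independent, and each affects at most two terms of \eqref{eq:corr}. Changing one row thus moves \eqref{eq:corr} by at most $4/H$. By McDiarmid's inequality, a deviation above $1/(2k_j)$ has probability at most $2\exp(-H/(32k_j^2))\le2\exp(-k_0^2/32)$. There are at most $2k_0|\Gamma|^2=\exp(O(k_0\ln k_0))$ triples $(y,y',e)$. So for some table, \eqref{eq:corr} is at most $1/k_j$ in absolute value for all of them. Averaging over $e$ proves (b).
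\end{proof}

\subsection{The noise and its privacy}

Define
\[
\mu(z)=\frac1{|\Gamma|}\prod_{j=0}^r\ \prod_{e\text{ of level }j}
\Big(1+\tfrac13w_j\big(\varphi_{j,z}(z_e)\big)\Big).
\]
This is a probability distribution that can be sampled level by level. Given the lower levels, the registers of level $j$ are independent, and each has density $1+\frac13w_j\circ\varphi_{j,z}$ relative to the uniform law on $G_j$.

Adding $c(x)$ changes at most one register. The factor of that register changes by a ratio of at most $2$. The only other factors affected lie on higher levels $j$, and the logarithm of each changes by at most $\frac12\cdot2\pi/L_j$. So $\ln\mu$ changes by at most
\[
\ln2+\sum_{j=1}^r\frac{\pi k_j}{L_j}=\ln2+\frac{\pi r}{2\nu}\le1.
\]
Apply Lemma~\ref{lem:split} with $\lambda=1$ and $\rho=(r+1)\nu/n\le\eps/3$. The resulting protocol is $\eps$-DP. Its output is the element $Y$ in \eqref{eq:Y}.

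\subsection{The correlated protocol succeeds}

Except with probability $O(1/\nu)$, there are at most $2(r+1)\nu$ participants. Fix a level $j$ and write $a_{j,l}=(e_l,b_l)$. Except with probability $m^2/k_j\le\nu^{-6}$, the registers $e_l$ are distinct.

Let $n_l$ be the number of participants with label $(j,l)$. It is binomial with mean $\nu/m\le1/100$. Put
\[
S=\tfrac17\,|\{l:n_l=1\}|-|\{l:n_l\ge2\}|.
\]
We have $\Pr[n_l=1]\ge\frac\nu m(1-\frac\nu m)$ and $\Pr[n_l\ge2]\le\frac{\nu^2}{2m^2}$, so $\E S\ge\nu/8$. Redrawing one user's label and coin changes $S$ by at most $3$, and changes it at all with probability at most $2\nu/n$. The Efron--Stein inequality gives $\operatorname{Var}S\le9\nu$. Thus $S\ge\nu/10$ except with probability $O(1/\nu)$.

Condition on labels, coins and registers $e_l$ for which these three events hold. Condition also on the noise and atoms of the lower levels. This fixes $\varphi_{j,Z}$ and $\varphi_{j,Y}$, which differ by at most $2(r+1)\nu$ at every point. The signs
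\[
f_Y(a_{j,l})=\sgn w_j\big(\varphi_{j,Y}(Z_{e_l}+(n_l-1)b_l)\big)
\]
are now independent. If $n_l=0$, the argument is uniform and the sign has mean zero. If $n_l=1$, then, with $v$ uniform on $G_j$, its mean is
\begin{multline*}
\tfrac13\,\E_v\big[\sgn w_j(\varphi_{j,Y}(v))\cdot w_j(\varphi_{j,Z}(v))\big]\\
\ge\frac13\Big(\E|w_j|-\frac{4\pi(r+1)\nu}{L_j}\Big)\ge\frac17,
\end{multline*}
because $\E|w_j|\ge\E w_j^2=1/2$. If $n_l\ge2$, its mean is at least $-1$. The sum of the signs therefore has mean at least $S\ge\nu/10$. By \eqref{eq:hoeff}, $Y$ passes level $j$ except with conditional probability $k_0^{-1/2}$.

Summing over the levels, $Y$ is invalid with probability $O((r+1)/\nu)\le1/200$.

\subsection{Local protocols fail}

Consider an $r$-round local protocol satisfying \eqref{eq:chi}. Fix its public coins, the server's coins, and the level of each user's label. All of these are independent of the atoms. A user of level $j$ now holds one of the $m$ atoms of level $j$, chosen uniformly. Let $T_t$ be the transcript of the first $t$ rounds. We use two facts.

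\emph{Fact 1.} Let $\omega$ be the density of one atom given $T_t$ and all other atoms. Then $\E\|\omega\|\le\sqrt\nu$.

Indeed, changing one atom moves each user's law by at most $1/m$ in total variation. The bound follows from Lemma~\ref{lem:flat} and \eqref{eq:chi}.

\emph{Fact 2.} Let $W_j$ consist of the messages sent in round $j$ by the users of level $j$. The law of the level-$j$ atoms given $T_j$ is a function of $(T_{j-1},W_j)$. Given $T_{j-1}$, the variable $W_j$ is independent of the atoms of lower levels.

To see this, group the atoms of each level with the data and private coins of its users. These groups are independent. The event $T_t=\tau$ is an intersection of one event for each group, namely that its users send the prescribed messages when shown $\tau$. So the groups remain independent given $T_t$. For $t=j$, the event for group $j$ involves $\tau$ only through the values of $T_{j-1}$ and $W_j$, which proves the first claim. The second follows from the case $t=j-1$, since $W_j$ is a function of $T_{j-1}$ and group $j$.

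Now define
\[
\beta_j=\E\max_{y\in\Gamma}\Pr[\,y\text{ passes levels }0,\dots,j\mid T_j].
\]
The protocol succeeds with probability at most $\beta_r$. As $T_0$ is empty, \eqref{eq:hoeff} gives $\beta_0\le k_0^{-1/2}$. We will show that, for $1\le j\le r$,
\begin{equation}\label{eq:rec}
\beta_j\le k_0^{-1/2}+(j+1)\,m\sqrt{2\nu/k_j}+k_j\,\beta_{j-1}.
\end{equation}

Let $\hat y=\hat y(T_j)$ attain the maximum in $\beta_j$, and put
\[
s(y)=\Pr[\,y\text{ passes level }j\mid T_j].
\]
Build a list $y^1,y^2,\dots$ greedily. At each step, maximize $s$ over the elements that are $j$-far from all earlier members, breaking ties in a fixed order. Stop when the list has $k_j$ members or no candidate remains. Let $\mathcal E$ be the event that it has $k_j$ members. By Fact 2, the list is a function of $(T_{j-1},W_j)$.

\emph{Case 1: $\hat y$ is $j$-far from every member.} Then $\hat y$ was a candidate at every step. So $\mathcal E$ holds and $s(\hat y)\le s(y^i)$ for all $i$. This case contributes at most
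\begin{equation}\label{eq:avg}
\E\Big[\mathbf 1_{\mathcal E}\,\frac1{k_j}\sum_{i=1}^{k_j}s(y^i)\Big]
\end{equation}
to $\beta_j$. We bound this by replacing the atoms with fresh points, one at a time, while keeping the transcript unchanged.

Write $a_l=a_{j,l}$, and let $f_i$ be the restriction of $f_{y^i}$ to $\X_j$. Let $a'_1,\dots,a'_m$ be uniform on $\X_j$ and independent of each other and of everything else. On $\mathcal E$, let $\Phi_l$ be the fraction of indices $i$ for which
\[
\sum_{t\le l}f_i(a_t)+\sum_{t>l}f_i(a'_t)\ge\nu/20,
\]
and let $\Phi_l=0$ off $\mathcal E$. Then \eqref{eq:avg} equals $\E\Phi_m$, and $\E\Phi_0\le k_0^{-1/2}$ by \eqref{eq:hoeff}.

Condition on a value of $T_j$ for which $\mathcal E$ holds, and on all atoms and fresh points other than $a_l$ and $a'_l$. Every function of a single sign is affine. So there are constants $\alpha_0$ and $\alpha_i\in[-1,1]$ such that
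\[
\Phi_l=\alpha_0+g(a_l),\qquad\Phi_{l-1}=\alpha_0+g(a'_l),
\]
where $g=k_j^{-1}\sum_{i=1}^{k_j}\alpha_if_i$. The function $g$ has mean zero, and $\|g\|^2\le2/k_j$ by Lemma~\ref{lem:table}(b). If $\omega$ is the conditional density of $a_l$, the conditional mean of $\Phi_l-\Phi_{l-1}$ is
\[
\langle\omega,g\rangle\le\|\omega\|\sqrt{2/k_j}.
\]
By Fact 1, summing over $l$ shows that \eqref{eq:avg} is at most $k_0^{-1/2}+m\sqrt{2\nu/k_j}$.

\emph{Case 2: $\hat y$ is $j$-close to some member.} Let $y^*$ be the first such member. On each level below $j$, the set where $f_{\hat y}\ne f_{y^*}$ is determined by $T_j$, and it has density at most $2/k_j$ by Lemma~\ref{lem:table}(a). By Cauchy--Schwarz and Fact 1, the probability that we are in this case and a given atom lies in that set is at most $\sqrt{2\nu/k_j}$. There are $jm$ atoms below level $j$.

If none of them lies in these sets and $\hat y$ passes levels $0,\dots,j-1$, then so does $y^*$. For each fixed $i$, the member $y^i$ is a function of $(T_{j-1},W_j)$. By the second part of Fact 2, it exists and passes levels $0,\dots,j-1$ with probability at most $\beta_{j-1}$. Hence this case contributes at most $jm\sqrt{2\nu/k_j}+k_j\beta_{j-1}$, and \eqref{eq:rec} follows.

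Finally, we show by induction that $\beta_j\le\nu^4k_j^{-1/2}$. This holds for $j=0$. If it holds for $j-1$, then $k_{j-1}=k_j^4$ and $k_j\ge\nu^{10}$ give $k_j\beta_{j-1}\le\nu^4/k_j\le k_j^{-1/2}$. Since $(j+1)m\le\nu^3$, inequality \eqref{eq:rec} yields
\[
\beta_j\le\big(2+\sqrt2\,\nu^{7/2}\big)k_j^{-1/2}\le\nu^4k_j^{-1/2}.
\]
In particular $\beta_r\le1/\nu\le1/50$. Remark~\ref{rm:prior} completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

Here the noise is biased toward an even inner product between two registers. This lets the output detect pairs of sampled atoms, which a local protocol cannot do without locating atoms.

\subsection{The task and the noise}

Put
\begin{gather*}
k=\big\lfloor\min\{n,(\eps n/5400)^2\}\big\rfloor,\qquad\gamma=\frac{\eps n}{9k},\\
m=\big\lfloor\gamma\sqrt k/600\big\rfloor=\big\lfloor\eps n/(5400\sqrt k)\big\rfloor\ge1.
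\end{gather*}
For large $C$, the integer $k$ exceeds any prescribed constant and $\gamma\le1/3$. Note that $km^2\le(\eps n)^2\le2^{D/4}$. Also $(km)^2=\Omega(\eps^2n^2k)$, so for large $C$ the bound on $N$ in the theorem implies
\begin{equation}\label{eq:N2}
N\le D(km)^2/(20\eps^2).
\end{equation}

There are $k$ blocks $g\in[k]$. Each has two registers $(g,0)$ and $(g,1)$ with values in $\F_2^D$. Let $\X=[k]\times\{0,1\}\times\F_2^D$, so that $\log_2|\X|\le2D$. The encoding $c(g,s,a)$ has $a$ in register $(g,s)$ and zero elsewhere. We call $s$ the \emph{side} of the datum.

Write $\chi(a,b)=(-1)^{a\cdot b}$, and let
\[
\mu(z)\propto\prod_{g=1}^k\big(1+\gamma\,\chi(z_{g,0},z_{g,1})\big).
\]
Then \eqref{eq:smooth} holds with $\lambda=3\gamma$. Lemma~\ref{lem:split} with $\rho=k/n$ gives an $\eps$-DP protocol with output $Y$.

Draw independent uniform atoms $a_{g,s,l}\in\F_2^D$ for $l\in[m]$. A sample from $P$ is $(g,s,a_{g,s,l})$ for a uniform label $(g,s,l)$. Let $V(y)=\sum_gV_g(y)$, where
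\[
V_g(y)=\sum_{l,l'\in[m]}\chi\big(y_{g,0}+a_{g,0,l},\ y_{g,1}+a_{g,1,l'}\big).
\]
An output $y$ is valid if $V(y)\ge10m\sqrt k$.

\subsection{Local protocols fail}

Fix the public coins, the server's coins, and the side of each user's label. The output $y$ is now a function of the transcript.

Take two different summands among the $km^2$ summands of $V(y)$, and let $a,b$ be the two atoms in the first. The second involves at most one of these two atoms. Condition on the transcript and on all other atoms. The product of the two summands then has the form $\chi(a,b)\,u(a)\,v(b)$, where $u$ and $v$ take values in $\{\pm1\}$.

The atom $a$ affects only users of side $0$, and $b$ affects only users of side $1$. By \eqref{eq:rect}, the conditional density of $(a,b)$ is therefore a product $\omega=\omega_0\otimes\omega_1$. The matrix $2^{-D/2}\chi$ is orthogonal. As in Lindsey's lemma, it follows that the conditional mean of the product of the summands has absolute value at most
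\[
2^{-D/2}\|\omega_0\|\,\|\omega_1\|=2^{-D/2}\|\omega\|.
\]
Lemma~\ref{lem:flat} with $\Delta=1/(km)$, together with \eqref{eq:N2}, gives $\E\|\omega\|\le e^{D/10}\le2^{D/4}$. Hence
\[
\E V(y)^2\le km^2+(km^2)^2\,2^{-D/4}\le2km^2.
\]
By Markov's inequality, the output is valid with probability at most $1/50$.

\subsection{The correlated protocol succeeds}

Call a block \emph{good} if it has exactly one participant on each side. A user is a participant in a given register with probability $1/(2n)$. So a block is good with probability
\[
\frac{n(n-1)}{4n^2}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{4e}>\frac1{11}.
\]
Redrawing one user's label and coin changes the number of good blocks by at most $2$, and changes it at all with probability at most $2k/n$. By the Efron--Stein inequality, this number has variance at most $4k$. For large $k$, at least $k/12$ blocks are good, except with probability $1/400$.

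Condition on labels and coins for which this holds. The variables $V_g(Y)$ are then independent. Let $I_{g,s}$ be the set of $l$ such that an odd number of participants have label $(g,s,l)$. We have
\[
Y_{g,s}+a_{g,s,l}=Z_{g,s}+\sum_{t\in I_{g,s}\triangle\{l\}}a_{g,s,t}.
\]
If $I_{g,0}=\{l\}$ and $I_{g,1}=\{l'\}$, the summand $(l,l')$ of $V_g(Y)$ has mean
\[
\E\,\chi(Z_{g,0},Z_{g,1})=\frac{2^{-D}+\gamma}{1+\gamma2^{-D}}\ge\gamma.
\]
In every other summand, one argument is uniform and independent of the other, so the mean is nonnegative. Therefore $\E V(Y)\ge\gamma k/12\ge50m\sqrt k$.

If the noise in block $g$ were uniform, then $(Y_{g,0},Y_{g,1})$ would be independent of the atoms. The calculation of the previous subsection, with $\omega=1$, would give $\E V_g(Y)^2\le m^2+m^42^{-D/2}\le2m^2$. The actual noise in the block has density at most $2$ relative to the uniform law. Hence $\operatorname{Var}V(Y)\le4km^2$, and Chebyshev's inequality shows that $Y$ is invalid with conditional probability at most $1/400$.

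The total failure probability is at most $1/200$, and Remark~\ref{rm:prior} completes the proof.\hfill$\square$

\end{document}
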